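# Backward Induction on Cycles for Stochastic Bayesian Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The tree of a stochastic Bayesian game grows exponentially with the horizon, and backward induction over beliefs is the usual attempt to avoid it. We study when it can be avoided in general-sum games with observed actions, a horizon given in unary, and inverse-polynomial accuracy $\epsilon$. For fixed numbers of players and types, and any numbers of states, actions and rounds, we prove that computing an $\epsilon$-perfect Bayesian equilibrium is PPAD-complete. The whole game is thus no harder than one bimatrix game of polynomial size. The reduction needs no public randomization. It runs backward induction on homology cycles in place of value functions.

When the number of uninformed players grows, the problem becomes PSPACE-hard, and every equilibrium may need an exponentially large automaton. This holds even for turn-based games whose only informed player has five types and two actions. On this same class, adding a public coin makes the problem solvable in polynomial time.

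## 1 Introduction

Patrolling, bargaining and reputation building are long interactions in which some participants hold private information. A strategy for such an interaction should remain sensible after every history, including histories that follow a mistake. Perfect Bayesian equilibrium (PBE) expresses this requirement, but it imposes conditions at exponentially many histories.

Without private information, backward induction removes this obstacle by solving one stage game per round and state. Chen, Zhou, Wu and Fang [2021] proposed Temporal-Induced Self-Play (TISP) to do the same for stochastic Bayesian games. TISP solves one-round games at finitely many beliefs and interpolates between them. Its authors state a guarantee for zero-sum games with one informed player, and report good results on general-sum security games. Their work raises a basic question: *is a long general-sum Bayesian game really no harder than a one-round game?*

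There are two difficulties. First, a general-sum game has no value function. Its equilibrium payoffs form a correspondence over beliefs that may have no continuous selection. A discontinuous selection can leave the previous round without a solution, while interpolation can promise payoffs that no equilibrium delivers. Second, computing the whole correspondence is too expensive. Even in one round, it is NP-hard to decide whether some equilibrium meets given payoff thresholds [Gilboa and Zemel, 1989].

We compute only part of the correspondence, enough to carry a homology cycle over the belief space. If the known part carries no such cycle, linear algebra produces an obstruction. We turn obstructions into an End-of-Line instance whose solutions are new points of the correspondence.

Our results assume observed actions, with the horizon and $1/\epsilon$ in unary.

1. With fixed numbers of players and types, computing an $\epsilon$-PBE is PPAD-complete (Theorem 4.6). All players may be informed. Types may be persistent and correlated, or independent and Markovian.
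2. With five types and many uninformed players, computing even one mixed action of an arbitrary $\epsilon$-PBE is PSPACE-hard, already in turn-based games (Theorem 5.1).
3. With a public coin and a fixed number of type profiles, the problem is in PPAD for any number of players. For the games in the second result, it takes polynomial time (Theorem 5.2).

## 2 Related Work

The complexity of equilibrium refinements has been studied for explicitly given trees [Etessami et al., 2014; Farina and Gatti, 2017]. The recent PBE algorithm of Konicki et al. [2026] also traverses the tree. In our setting the tree is exponentially large, as are the programs of Nguyen et al. [2019] for repeated security games.

Ouyang et al. [2017] and Vasal et al. [2019] decompose games with Markovian types into one fixed-point equation per belief. The belief-based equilibria they seek need not exist [Tang et al., 2024]. We attach continuation payoffs to beliefs, following Abreu et al. [1990], and smooth best responses in the spirit of McKelvey and Palfrey [1998]. Our public-coin algorithm combines convexification by public signals [Harris et al., 1995] with belief-grid interpolation [Lovejoy, 1991].

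The closest mathematical work is by Simon, Spież and Toruńczyk [2020]. They show that a mod 2 homological *spanning property* passes from continuation payoffs to equilibrium payoffs, and deduce existence theorems. Lemma 4.3 is a discrete, algorithmic counterpart of their idea. The use of obstructions to grow a polynomial-size table, and the resulting complexity bounds, are our contribution.

Goldberg and Hollender [2019] place End-of-Line with polynomially many known sources in PPAD. Our construction can have exponentially many. We cancel them using counting arguments modulo integers, of the kind studied by Göös et al. [2020]. The cancellation was suggested by the link between PPAD and Nullstellensatz proofs [Göös et al., 2022]. Goldberg et al. [2013] prove PSPACE-hardness for equilibria selected by path-following methods. Our lower bound applies to every equilibrium.

## 3 Preliminaries

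### 3.1 Stochastic Bayesian Games

A game has $n$ players, states $\Omega$, an initial state $s^0$, action sets $\mathcal A_i(s)$, and type profiles $\Lambda=\prod_i\Lambda_i$ with prior $p^0$. Put $K=|\Lambda|$.

In each round $l=0,\dots,L-1$, the players simultaneously choose a joint action $a$. Player $i$ earns $u_i(s,\lambda,a)\in[0,1]$, with discount factor $\gamma\in[0,1]$. The next state and types are drawn from $P(s',\lambda'\mid s,\lambda,a)$. States and actions are public, each player sees its own type, and payoffs are hidden until the end. We assume one of the following.

- **Persistent types:** $\lambda'=\lambda$ always, and the prior is arbitrary.
- **Independent Markov types:** $p^0$ is a product, and $P=P_0(s'\mid s,a)\prod_iP_i(\lambda_i'\mid s,\lambda_i,a)$.

The first case contains the games of Chen et al., since a dummy round can draw the initial state. All tables are explicit and rational, and $L$ and $1/\epsilon$ are unary. Player $i$ is *uninformed* if $|\Lambda_i|=1$. A game is *turn-based* if at each state at most one player has more than one action.

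### 3.2 Equilibrium Concepts

**Definition 3.1.** A behavioral profile is an *on-path $\epsilon$-equilibrium* if, conditionally on any information set of positive probability, no player gains more than $\epsilon$ by changing its continuation strategy. It is an *$\epsilon$-PBE* if, in addition, every action always has positive probability.

In an $\epsilon$-PBE, every feasible information set is reached and Bayes' rule determines all beliefs. Definitions that allow freedom in off-path beliefs lie between these two notions. Our algorithms achieve the stronger notion, and our lower bounds hold for the weaker one.

We represent profiles by *automata*. Each node is attached to a state. It gives a mixed action for each player and current type, and a successor node for each feasible observation $(a,s')$. A *public coin* is an independent public random signal between rounds, which allows successors to be random.

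End-of-Line is the defining problem of PPAD. Given circuits describing a directed graph with in- and out-degrees at most one, and a source, it asks for a sink or another source. We say that a task is in PPAD if it reduces to End-of-Line in polynomial time. We use two known facts.

- PPAD is closed under polynomial-time Turing reductions [Buss and Johnson, 2012].
- Finding an $\epsilon$-Nash equilibrium of a bimatrix game, with $1/\epsilon$ unary, is PPAD-complete [Chen, Deng and Teng, 2009].

## 4 Backward Induction on Cycles

The method has three ingredients: a belief-based representation (Sec. 4.1), a test for cycles (Sec. 4.2), and a way to make progress when the test fails (Sec. 4.3). Sec. 4.4 assembles them. The lemmas are proved in Appendices A and B. All norms are maximum norms.

### 4.1 Belief-Based Representation

A *recursive system* consists of modules in layers $0,\dots,L$. Each module has an input $b\in[0,1]^d$ and an output $v\in[0,1]^D$, where $d\ge1$. Modules in layer $L$ output $0$. Every other module $\mu$ has internal variables $x\in[0,1]^N$, children $\mu_1,\dots,\mu_M$ in the next layer (repetitions allowed), and maps
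$$T_j(b,x)\in[0,1]^d,\qquad F(b,x,\vec v)\in[0,1]^N,\qquad G(b,x,\vec v)\in[0,1]^D.$$
Here $\vec v=(v_1,\dots,v_M)$ lists the children's outputs. The maps are $C$-Lipschitz with $C\geq1$, and $G$ is $1$-Lipschitz in $\vec v$. The numbers $N,M,C$ are polynomially bounded, and the maps can be evaluated to inverse-polynomial accuracy in polynomial time.

A *$\delta$-record* of a module in layer $L$ is a pair $(b,0)$. For any other module, it is a triple $(b,v,x)$ with pointers to $\delta$-records of the children, whose inputs $b_j$ and outputs $v_j$ satisfy
$$\|b_j-T_j(b,x)\|\le\delta,\quad \|x-F(b,x,\vec v)\|\le\delta,\quad \|v-G(b,x,\vec v)\|\le\delta. \tag{1}$$
Given a root module $\mu^0$ and an input $b^0$, a *$\delta$-solution* is a table of records, closed under pointers, that contains a record of $\mu^0$ with input within $\delta$ of $b^0$.

We now build the system of a game. Divide the payoffs and $\epsilon$ by $L$, so that all continuation values lie in $[0,1]$. Let $A$ bound the number of actions of a player, and let $p_{\min}$ be the least positive probability in the input. Put $\tau=\epsilon/(4L)$, and choose polynomially bounded integers
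$$\beta\ge\tfrac2\tau\ln\tfrac A\tau,\qquad R\ge(L+1)\big(n\ln(2^\beta A)+\ln(K/p_{\min})\big).$$

A module is a triple $(l,s,S)$, where $S\subseteq\Lambda$ is the nonempty set of type profiles still possible. We take $d=K$ and $D=nK$.

- The input encodes belief weights $w(\lambda)=\exp(R(2b_\lambda-1))$ for $\lambda\in S$.
- The output $v(i,\lambda)$ is player $i$'s continuation value under profile $\lambda$.
- The variables $x(i,\lambda_i,a_i)$ estimate Q-values. They define the policy $\pi_i(a_i\mid\lambda_i)\propto(1+x(i,\lambda_i,a_i))^\beta$.

Each feasible observation $j=(a,s')$ gives a child $(l+1,s',S')$, where $S'$ is the set of profiles that can then follow from $S$. Fix a reference profile $\lambda^*\in\Lambda$, write $\pi=\prod_i\pi_i$, and put
$$w'(\lambda')=\sum_{\lambda\in S}w(\lambda)\frac{\pi(a\mid\lambda)}{\pi(a\mid\lambda^*)}P(s',\lambda'\mid s,\lambda,a), \tag{2}$$
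$$Q_i(\lambda,a_i)=\sum_{a_{-i}}\pi_{-i}(a_{-i}\mid\lambda)\Big(u_i(s,\lambda,a)+\gamma\sum_{s',\lambda'}P(s',\lambda'\mid s,\lambda,a)\,v_{(a,s')}(i,\lambda')\Big).$$

The map $T_j$ returns the encoding of $w'$. The coordinate $F(i,\lambda_i,a_i)$ is the $w$-weighted average of $Q_i(\lambda,a_i)$ over those $\lambda\in S$ with component $\lambda_i$. For $\lambda\in S$, set $G(i,\lambda)=\sum_{a_i}\pi_i(a_i\mid\lambda_i)Q_i(\lambda,a_i)$. Undefined coordinates are $0$, and all coordinates are clipped to $[0,1]$. The root is $(0,s^0,\operatorname{supp}p^0)$, and $b^0$ encodes $p^0$.

**Lemma 4.1.** This is a recursive system. For $\delta=\tau/(cRL)$, with $c$ a large absolute constant, the records of any $\delta$-solution form an automaton that plays an $\epsilon$-PBE.

### 4.2 Cycles and Obstructions

Fix a mesh $\eta$ with $1/\eta=\lceil c'C^2L/\delta\rceil$, where $c'$ is a large absolute constant. Let $\mathbb T=\{0,\eta,\dots,1-\eta\}$, viewed as a discrete circle. We fold circles onto intervals by $\hat\theta=2\operatorname{dist}(\theta,\mathbb Z)$, coordinatewise, to avoid boundary conditions.

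A *label* is a point $(\theta,v)$ of $\mathcal L=\mathbb T^d\times\{0,\eta,\dots,1\}^D$. Our table stores at most one record per module and label, with input $\hat\theta$ and output $v$. Initially it stores the labels $(\theta,0)$ of all modules in layer $L$.

We use normalized ordered chains. A *$k$-chain* on a set is an integer combination of $(k+1)$-tuples, where tuples with two equal consecutive points count as zero. A *$k$-cochain* is an integer function on $(k+1)$-tuples that vanishes on those degenerate tuples. The boundary $\partial$ is the alternating sum of one-point deletions, and $\partial^*$ is its transpose. The cup product of a $k$-cochain and an $m$-cochain is
$$(\alpha\smile\alpha')(p_0,\dots,p_{k+m})=\alpha(p_0,\dots,p_k)\,\alpha'(p_k,\dots,p_{k+m}).$$

For a circle coordinate $t$, let $\omega_t(p,p')$ be the integer nearest to $t(p)-t(p')$. It records whether a step wraps around the circle. On labels, put $\omega=\omega_{\theta_1}\smile\dots\smile\omega_{\theta_d}$.

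A tuple is *short* if, in each circle coordinate, its points are pairwise within $\eta$ on the circle. A $(d+1)$-tuple of labels is *good* for a module in layer $l$ if it is short, all its labels are stored, and their outputs are pairwise within
$$\rho_l=(2C+2)(L-l)\eta.$$

Let $q\in\{0,2,3,\dots\}$ be a modulus, where congruence modulo $0$ means equality. Below, $g$ denotes a nonzero integer if $q=0$, and $g=1$ otherwise.

- A *cycle* for a module is a $d$-chain $z$ on good tuples with $\partial z\equiv0$ and $\langle z,\omega\rangle\equiv g$.
- An *obstruction* is a $(d-1)$-cochain $y$ on $\mathcal L$ with $g\omega+\partial^*y\equiv0$ on all good tuples.

**Lemma 4.2.** For fixed $d,D$, given a module and $q$, we can find in polynomial time a cycle, an obstruction, or (if $q\ge2$) a nontrivial divisor of $q$. Modules in layer $L$ have no obstruction. If the root has a cycle, the table is a $\delta$-solution.

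Suppose that the table is not yet a solution and no divisor is found. Consider the last layer in which the test returns an obstruction. It contains a module that has an obstruction while all its children have cycles.

### 4.3 Finding a New Record

A *flow* is a directed graph with integer edge weights and a root $o$. Its vertices are strings of polynomial length, and a polynomial-time algorithm lists the weighted edges at any vertex. The divergence $\operatorname{div}$ is outflow minus inflow. A vertex other than $o$ is *$q$-faulty* if its divergence is nonzero modulo $q$.

**Lemma 4.3.** Given an obstruction for $\mu$ and cycles for all its children, modulo $q$, we can construct in polynomial time a flow with two properties.

1. We have $\operatorname{div}(o)\ne0$ if $q=0$, and $\operatorname{div}(o)\equiv1\pmod q$ otherwise.
2. Every $q$-faulty vertex yields a $\delta$-record of $\mu$ whose label is not yet stored.

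This does not yet give an End-of-Line instance. For $q=0$, the root may emit exponentially many units. For $q\ge2$, flow is conserved only modulo $q$. The next lemma makes these defects cancel.

**Lemma 4.4.** Let $f_0$ be a flow with root divergence $W=q_1\cdots q_r$, where each $q_j\ge2$. For $1\le j\le r$, let $f_j$ be a flow with root divergence $1$ modulo $q_j$. Put $q_0=0$. Finding an index $j$ and a $q_j$-faulty vertex of $f_j$ is in PPAD.

### 4.4 The Algorithm

**Algorithm 1.** Repeat until the table is a $\delta$-solution:

1. Apply Lemmas 4.2 and 4.3 with $q=0$ to obtain $f_0$. Negate it if necessary, so that its root divergence $W$ is positive.
2. Start from the trivial factorization of $W$. Apply Lemma 4.2 to every module and every factor $q>1$, splitting $q$ whenever a divisor is found.
3. For the final factorization $W=q_1\cdots q_r$, build $f_1,\dots,f_r$ by Lemma 4.3.
4. Solve the End-of-Line instance of Lemma 4.4, and store the new record.

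Step 2 avoids integer factoring by the splitting device of Della Dora et al. [1985].

**Theorem 4.5.** For fixed $d,D$ and unary $1/\delta$, finding a $\delta$-solution of a recursive system is in PPAD.

*Proof.* The integer $W$ has polynomially many bits, and Step 2 makes at most $\log_2W$ splits. Each iteration therefore takes polynomial time and one End-of-Line call. It fills a new pair of a module and a label, and there are polynomially many such pairs. Closure under Turing reductions finishes the proof. ∎

**Theorem 4.6.** Fix $n\ge2$ and $K\ge1$. Computing an automaton that plays an $\epsilon$-PBE of a game as in Sec. 3.1, without a public coin, is PPAD-complete. In particular, one can build in polynomial time a bimatrix game whose Nash equilibria decode, in polynomial time, to such automata.

*Proof.* Membership follows from Lemma 4.1 and Theorem 4.5. One-round games include bimatrix games, which gives hardness. The last statement follows from the completeness of bimatrix games. ∎

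## 5 Games with Many Players

Uninformed players do not enlarge the belief space, so one might expect them to be harmless. Whether they are depends on the public coin.

### 5.1 Without a Public Coin

**Theorem 5.1.** From a quantified Boolean formula with $k$ variables, one can compute in polynomial time a turn-based game and an inverse-polynomial $\epsilon$. One player has five persistent types and two actions, all others are uninformed, and transitions do not depend on the type. In every on-path $\epsilon$-equilibrium:

1. At a designated history, a designated player announces a number. With probability at least $2/3$, it is positive if the formula is true and negative if it is false.
2. Any automaton playing the equilibrium has at least $2^k$ nodes.

Hence computing a specified mixed action of an arbitrary $\epsilon$-PBE is PSPACE-hard.

In the proof (Appendix C), four likelihood ratios carry numbers forward in time, and the uninformed players' payoffs carry many numbers backward. Feedback between them forces each continuation game to adopt a prescribed long address, although each ratio is controlled only to inverse-polynomial precision.

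### 5.2 With a Public Coin

**Theorem 5.2.** Fix $K$, and allow any number of players and a public coin. Then computing an $\epsilon$-PBE is in PPAD. If the game is turn-based and the informed players have a bounded number of actions, it takes polynomial time.

The algorithm (Appendix D) has the architecture of TISP, with one policy per round, state and belief point. Where TISP averages neighboring policies, the coin selects one neighboring belief point, and play continues from it.

## 6 Discussion and Conclusion

With fixed numbers of players and types, a long general-sum stochastic Bayesian game has the same approximation complexity as a bimatrix game. With many players, a public coin can separate polynomial time from PSPACE-hardness.

The bound on types in Theorem 4.6 is also needed, unless NP = coNP. Take a 3-CNF with $m$ clauses, each on three distinct variables. Player 1's type is a uniformly random clause together with one of its seven satisfying assignments. Player 2 sets the variables in turn. After each, player 1 may end the game, winning $1$ if the value just set contradicts its assignment. The value of this zero-sum game is $1-m^*/(7m)$, where $m^*$ is the largest number of simultaneously satisfiable clauses. An equilibrium automaton with $\epsilon=1/(20m)$ reveals $m^*$.

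Our algorithms use the game's tables, and the degree of the polynomial in Theorem 4.6 grows with $n$ and $K$. We do not claim that the reduction is practical. We leave open whether Theorem 5.1 holds with two types or with constant $\epsilon$.

## References

- Abreu, Pearce, Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, 1990.
- Buss, Johnson. Propositional proofs and reductions between NP search problems. *Ann. Pure Appl. Logic*, 2012.
- X. Chen, Deng, Teng. Settling the complexity of computing two-player Nash equilibria. *JACM*, 2009.
- W. Chen, Zhou, Wu, Fang. Temporal induced self-play for stochastic Bayesian games. *IJCAI*, 2021.
- Della Dora, Dicrescenzo, Duval. About a new method for computing in algebraic number fields. *EUROCAL*, 1985.
- Eilenberg, Mac Lane. On the groups $H(\Pi,n)$, I. *Ann. Math.*, 1953.
- Etessami, Hansen, Miltersen, Sørensen. The complexity of approximating a trembling hand perfect equilibrium of a multi-player game in strategic form. *SAGT*, 2014.
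- Farina, Gatti. Extensive-form perfect equilibrium computation in two-player games. *AAAI*, 2017.
- Gilboa, Zemel. Nash and correlated equilibria: some complexity considerations. *Games Econ. Behav.*, 1989.
- Goldberg, Hollender. The hairy ball problem is PPAD-complete. arXiv:1902.07657, 2019.
- Goldberg, Papadimitriou, Savani. The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions. *ACM TEAC*, 2013.
- Göös, Kamath, Sotiraki, Zampetakis. On the complexity of modulo-$q$ arguments and the Chevalley–Warning theorem. *CCC*, 2020.
- Göös, Hollender, Jain, Maystre, Pires, Robere, Tao. Separations in proof complexity and TFNP. *FOCS*, 2022.
- Harris, Reny, Robson. The existence of subgame-perfect equilibrium in continuous games with almost perfect information. *Econometrica*, 1995.
- Konicki, Chakraborty, Wellman. Computing perfect Bayesian equilibria, with application to empirical game-theoretic analysis. *AAMAS*, 2026.
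- Lovejoy. Computationally feasible bounds for partially observed Markov decision processes. *Oper. Res.*, 1991.
- McKelvey, Palfrey. Quantal response equilibria for extensive form games. *Exp. Econ.*, 1998.
- Nguyen, Wang, Sinha, Wellman. Deception in finitely repeated security games. *AAAI*, 2019.
- Ouyang, Tavafoghi, Teneketzis. Dynamic games with asymmetric information: common information based perfect Bayesian equilibria and sequential decomposition. *IEEE TAC*, 2017.
- Simon, Spież, Toruńczyk. Myopic equilibria, the spanning property, and subgame bundles. arXiv:2007.12876, 2020.
- Tang, Subramanian, Teneketzis. Information compression in dynamic games. arXiv:2407.12318, 2024.
- Vasal, Sinha, Anastasopoulos. A systematic process for evaluating structured perfect Bayesian equilibria in dynamic games with asymmetric information. *IEEE TAC*, 2019.

## Appendix A: From Records to Equilibria

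We prove Lemma 4.1.

**Regularity.** Changing $x$ by $t$ changes each $\ln\pi_i(a_i\mid\lambda_i)$ by at most $2\beta t$. Changing $b$ by $t$ changes each $\ln w(\lambda)$ by at most $2Rt$. For a fixed policy, update (2) is linear with nonnegative coefficients, so it does not increase the distance between log-weights. Hence $C=O(R+n\beta)$ suffices. The map $G$ averages the children's outputs with total weight $\gamma\le1$, so it is $1$-Lipschitz in $\vec v$.

**Beliefs.** Let play follow the records and their pointers. For a public history $h$, obtain $w_h$ from $p^0$ by applying (2) exactly along $h$. Then $w_h$ is proportional to the public posterior, and its support is the current module's $S$.

Every action has probability at least $2^{-\beta}/A$, so $|\ln w_h|\le R$ on $S$. Thus $w_h$ has an encoding $b_h$ in the cube. By (1) and induction, the record reached in round $l$ has $\|b-b_h\|\le(l+1)\delta$.

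Whatever strategy player $i$ uses, its posterior on the current profile is $w_h$ conditioned on its current type. With persistent types, this holds because its own action probabilities do not depend on $\lambda_{-i}$ and cancel. With independent Markov types, it holds because the joint probability of $h$ and the type trajectories factors over the players.

**Values.** Let $V_i(h,\lambda)$ be the true continuation value. Backward induction on (1) gives $|v(i,\lambda)-V_i(h,\lambda)|\le(L-l)\delta$ for $\lambda\in S$. Clipping does no harm, since true values lie in $[0,1]$.

Conditional probabilities computed from $b$ and from $b_h$ agree within a factor $e^{4R(L+1)\delta}$. Therefore $x(i,\lambda_i,a_i)$ is within $O(RL\delta)\le\tau$ of the true conditional value of playing $a_i$ and then following the automaton.

**Deviations.** The actions whose $x$-value is at least $\tau$ below the maximum have total probability at most $A(1-\tau/2)^\beta\le\tau$. The policy thus loses at most $2\tau$ with respect to $x$, and at most $4\tau$ with respect to the true values.

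The gain from any continuation strategy telescopes into an expected discounted sum of at most $L$ such one-round gains. It is at most $4L\tau=\epsilon$. ∎

## Appendix B: Proof of the Main Theorem

It remains to prove Lemmas 4.2–4.4. We proceed in four steps.

1. Appendix B.1 collects facts about chains.
2. Appendix B.2 gives the test for cycles.
3. Appendix B.3 builds a flow from an obstruction.
4. Appendix B.4 combines the flows.

### B.1 Three Facts about Chains

A *cocycle* will mean a cochain whose coboundary vanishes on short tuples. Each $\omega_t$ is a cocycle, because on a short triple $\partial^*\omega_t$ is an integer of absolute value at most $3\eta<1$. Cup products of cocycles are cocycles, by the Leibniz rule
$$\partial^*(\alpha\smile\alpha')=\partial^*\alpha\smile\alpha'+(-1)^{\deg\alpha}\alpha\smile\partial^*\alpha'.$$

**Crossing.** For a circle coordinate $t$ and a real function $f$, put $\omega_{t,f}=\omega_t+\partial^*\lfloor t-f\rfloor$. Explicitly,
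$$\omega_{t,f}(p,p')=\lfloor t(p')+\omega_t(p,p')-f(p')\rfloor-\lfloor t(p)-f(p)\rfloor.$$
If this is nonzero on a short pair, an integer lies between the two arguments. Hence
$$\operatorname{dist}(t(p)-f(p),\mathbb Z)\le\eta+|f(p)-f(p')|. \tag{3}$$
Folding is $2$-Lipschitz and sends $a/2$ to $a$ for $a\in[0,1]$. So when $f$ approximates $a/2$, (3) says that $\hat t$ approximates $a$.

**Telescoping.** Let $A_i,B_i$ be cocycles with $A_i-B_i=\partial^*E_i$. By the Leibniz rule, on short tuples,
$$A_0\smile\dots\smile A_k-B_0\smile\dots\smile B_k=\partial^*\Gamma, \tag{4}$$
where
$$\Gamma=\sum_i(-1)^{\sum_{j<i}\deg A_j}\,A_0\smile\dots\smile A_{i-1}\smile E_i\smile B_{i+1}\smile\dots\smile B_k.$$

**Products.** A *shuffle* of nondegenerate tuples $\sigma_1,\dots,\sigma_r$ is a tuple in the product set. It starts at their first points and advances one factor per step until all reach their last points. Its sign is that of the permutation sorting the steps by factor.

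The product $z_1\times\dots\times z_r$ is the multilinear extension of the signed sum of shuffles. It is associative and satisfies
$$\partial(z\times z')=\partial z\times z'+(-1)^{\dim z}z\times\partial z'$$
[Eilenberg and Mac Lane, 1953]. A shuffle determines its factors and its sign, so any coefficient of a product is easy to compute.

Our factors will be $d$-chains on $\mathcal L$ and copies of the *circle chain* $\sum_{t\in\mathbb T}(t,t+\eta)$. The latter has zero boundary and pairs to $1$ with its winding cochain, which we also denote by $\omega$.

Let $\omega_{\rm all}$ be the cup product of all circle coordinates' winding cochains, in factor order. A winding cochain vanishes on a step that does not move its factor. Therefore
$$\omega_{\rm all}(\sigma)=\begin{cases}\prod_i\omega(\sigma_i)&\text{if }\sigma\text{ is the sorted shuffle},\\0&\text{for every other shuffle.}\end{cases} \tag{5}$$

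### B.2 Proof of Lemma 4.2

Regard $\partial$ as a matrix whose columns are the good tuples, and $\omega$ as a row vector. Both have polynomial size. Over $\mathbb Q$, either $\omega$ lies in the row space of $\partial$, or it is nonzero on a kernel vector. Clearing denominators gives an obstruction or a cycle, of polynomial bit length.

Modulo $q\ge2$, row-reduce $\partial$ and then reduce $\omega$ by its pivot rows. If the remainder is zero, we have an obstruction. Otherwise a nonzero entry of the remainder identifies a kernel vector, which we scale to pair to $1$ with $\omega$. This procedure fails only if it must invert a nonzero nonunit. A gcd then gives a nontrivial divisor of $q$.

No module has both a cycle $z$ and an obstruction $y$, since $\langle z,g\omega+\partial^*y\rangle$ would be both zero and nonzero. By (5), a module in layer $L$ has a cycle: the product of $d$ circle chains, with output $0$.

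Suppose the root has a cycle $z$. Replace each $\omega_{\theta_i}$ in $\omega$ by $\omega_{\theta_i,b^0_i/2}$. By (4), the pairing with $z$ is unchanged modulo $q$, so it is nonzero. Hence all $d$ factors are nonzero on some good tuple. By (3), its stored labels satisfy $\|\hat\theta-b^0\|\le4\eta\le\delta$. ∎

### B.3 Proof of Lemma 4.3

Let $\mu$ lie in layer $l$, with obstruction $y$ and coefficient $g$. Consider points
$$p=(\theta,\xi,(\theta_1,v_1),\dots,(\theta_M,v_M))\in\mathbb T^d\times\mathbb T^N\times\mathcal L^M,$$
where $(\theta_j,v_j)$ is a label of the $j$th child. Such a point proposes a record with input $\hat\theta$, variables $\hat\xi$, and pointers to these labels.

Let $Z$ be the product of $d+N$ circle chains and the children's cycles. Then $\partial Z\equiv0\pmod q$, and every shuffle in the support of $Z$ is short.

Fix polynomial-time approximations as follows.

- Let $\Phi(p)=(\theta,\tilde v)$, where $\tilde v$ is a grid point within $\eta$ of $G(\hat\theta,\hat\xi,\vec v)$.
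- Give each circle coordinate $t$ outside $\theta$ a rational *target* $f_t(p)$. It is within $\eta$ of the corresponding coordinate of $F/2$ if $t$ belongs to $\xi$, and of $T_j/2$ if $t$ belongs to $\theta_j$.

List those coordinates in factor order as $t_1,\dots,t_k$. With $\Phi^*$ denoting composition with $\Phi$, define
$$\alpha=\Phi^*(g\omega+\partial^*y)\smile\omega_{t_1,f_{t_1}}\smile\dots\smile\omega_{t_k,f_{t_k}}.$$
Since $\Phi$ preserves $\theta$, (4) applies with $E_0=\Phi^*y$ and $E_i=\lfloor t_i-f_{t_i}\rfloor$. It gives
$$\alpha=g\,\omega_{\rm all}+\partial^*\Gamma \tag{6}$$
on short tuples, with $\Gamma$ computable in polynomial time.

**Claim.** If $Z(\sigma)\alpha(\sigma)\not\equiv0$, then some point of $\sigma$ gives a $\delta$-record with a new label.

All child labels in $\sigma$ are stored. Across $\sigma$, the folded coordinates vary by at most $2\eta$, and each $v_j$ by at most $\rho_{l+1}$. So each target varies by $O(C^2L\eta)$.

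Every crossing factor of $\alpha$ is nonzero on a step of $\sigma$. By (3), every point of $\sigma$ satisfies the first two conditions of (1) with error $O(C^2L\eta)\le\delta$. Thus every point $p$ of $\sigma$ gives a $\delta$-record with label $\Phi(p)$.

These labels form a short tuple, and their outputs differ by at most $\rho_{l+1}+2C\eta+2\eta=\rho_l$. The first factor of $\alpha$ is nonzero modulo $q$, so the first $d+1$ labels do not form a good tuple. The only possible reason is that one of them is not stored. This proves the claim.

**The flow.** Write the factors of $Z$ as $z_1,\dots,z_r$. Form a tree whose vertices are the sequences $(\sigma_1,\dots,\sigma_j)$ with $\sigma_i\in\operatorname{supp}z_i$. Its root $o$ is the empty sequence. Give the edge into $(\sigma_1,\dots,\sigma_j)$ the weight
$$g\prod_{i\le j}z_i(\sigma_i)\omega(\sigma_i)\prod_{i>j}\langle z_i,\omega\rangle.$$
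Flow is conserved at inner vertices, and $\operatorname{div}(o)=g\prod_i\langle z_i,\omega\rangle$. This gives property 1.

Identify each leaf with its sorted shuffle, and add all other shuffles in the support of $Z$ as vertices. By (5), each shuffle $\sigma$ receives $gZ(\sigma)\omega_{\rm all}(\sigma)$ from the tree.

Finally, join each shuffle $\sigma$ to each nondegenerate face $\sigma^{(i)}$, obtained by deleting its $i$th point, with weight $-(-1)^iZ(\sigma)\Gamma(\sigma^{(i)})$. A face $\zeta$ has divergence $\Gamma(\zeta)(\partial Z)(\zeta)\equiv0$. By (6), a shuffle has divergence $-Z(\sigma)\alpha(\sigma)$. The claim now gives property 2.

Edges at tree vertices and shuffles are easy to list. At a face, the deleted point differs from an adjacent point in only one factor, and each factor set has polynomial size. So we can try all possible insertions in polynomial time. ∎

### B.4 Proof of Lemma 4.4

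Let $e_j$ be the indicator of the root of $f_j$. For $j\ge1$, put $H_j=e_j-\operatorname{div}f_j$ at non-faulty vertices, and $H_j=0$ at faulty ones. Every value of $H_j$ is divisible by $q_j$.

Build a flow on tuples $(p_0,\dots,p_r)$ of vertices. In the products below, a function with index $i$ is evaluated at $p_i$.

- Along coordinate $j\ge1$, place $f_j$ multiplied by $e_0H_1\cdots H_{j-1}e_{j+1}\cdots e_r$.
- Along coordinate $0$, place $f_0$ multiplied by the integer $H_1\cdots H_r/W$.

At a tuple with no faulty coordinate, the divergence is
$$e_0\sum_{j=1}^rH_1\cdots H_{j-1}(e_j-H_j)e_{j+1}\cdots e_r+e_0H_1\cdots H_r=e_0e_1\cdots e_r.$$
So the tuple of roots has divergence exactly $1$, and every other unbalanced tuple contains a faulty vertex. Degrees and bit lengths remain polynomial.

Replace each edge of weight $k$ by $|k|$ numbered unit edges, reversed if $k<0$, and split each into two linked halves. At every vertex, link the $i$th incoming half to the $i$th outgoing half. Prefix sums over the edge list compute these links in polynomial time.

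The halves form an End-of-Line graph. Its known source is the single unmatched half at the root. Any other endpoint lies at an unbalanced tuple other than the root. ∎

## Appendix C: Proof of the Lower Bound

We first encode the formula in equations on a binary tree. We then build a game whose equilibria approximately solve them. Notation here is independent of Section 4.

### C.1 A Tree of Equations

Let the formula have $k$ quantified variables and $m$ clauses of three literals. Deciding such formulas is PSPACE-complete.

Write $[x]$ for $x$ clipped to $[-1,1]$. Define odd, bounded, Lipschitz functions $\varphi$ and $\psi$ by
$$\varphi(x)=-8x\ \ (0\le x\le1),\qquad \varphi(x)=8[x-4]\ \ (x\ge1),$$
$$\psi(x)=4[\max(x-2,0)]\ \ (x\ge0).$$
Note that $\varphi(\pm4+x)=8[x]$ for $|x|\le3$.

Take a binary tree of depth $k$, with children indexed by $\sigma=\pm1$. A node at depth $t\ge1$ has *address variables* $z_1,\dots,z_{t+1}$, with equations
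$$z_{i+1}=\varphi(z_i).$$

At a node of depth $t<k$, write $z_i^\sigma$ for the address variables of child $\sigma$. Abbreviate $y_i=4[z_i]$ for $i\le t$, and $y_{t+1}=4\sigma$. For each child, introduce variables $d_i,e_i$ for $1\le i\le t+1$, with equations
$$d_i=z_i^\sigma-y_i,\qquad e_i=[e_{i+1}]+\psi(d_i),\qquad z_1^\sigma=-16[e_1].$$
Here $e_{t+2}$ stands for $z^\sigma_{t+2}$.

The node also has an output $f=2([f^-]+[f^+]\pm1)$, where $f^\pm$ are its children's outputs. The last sign is plus if quantifier $t+1$ is existential, and minus otherwise.

A leaf has a variable $g_C=8+\sum\pm4[z_i]$ for each clause $C$, summing over its literals with their signs. Its output is $f=2(\sum_C[g_C]-m+1)$.

**Lemma C.1.** Suppose that all equations hold within $\delta=1/(10(k+1))$. At the node reached by $\sigma_1,\dots,\sigma_t$, we have $|z_i-4\sigma_i|<1$ for $i\le t$. At the root, $f\ge1$ if the formula is true, and $f\le-1$ otherwise.

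*Proof.* Induct on depth, so that the targets $y_i$ for a child are the correct values $\pm4$. Drop the superscript from the child's address variables.

If $z_i-y_i\ge3$, then $\psi(d_i)\ge3$, so $e_i\ge1$. In particular, $z_i\ge7$ implies $e_i\ge1$. This last implication also holds for $i=t+2$.

If $1\le z_i-y_i\le3$, then $z_{i+1}\ge7$. Hence $e_{i+1}\ge1$, and $e_i\ge1-\delta$. The symmetric statements hold too, so
$$|z_i-y_i|\ge1\ \Longrightarrow\ |e_i|\ge1-\delta. \tag{7}$$

If $e_1\ge1/2$, the equation for $z_1$ gives $z_1\le-7$. Then $e_1\le-1$, a contradiction. By symmetry, $|e_1|<1/2$.

Suppose that $|e_i|\le1/2+(i-1)\delta$. By (7), $|z_i-y_i|<1$, so $\psi(d_i)=0$. Then $|[e_{i+1}]|\le1/2+i\delta<1$, and the same bound holds for $|e_{i+1}|$. Induction on $i$ proves the address claim.

Each leaf therefore evaluates the clauses at its own assignment. Upward induction shows that every output has the correct sign and magnitude at least $2-\delta$. ∎

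Address variables have magnitude at most $16+\delta$ by their own equations. We may thus clip the term $z_i^\sigma$ in the equation for $d_i$ to $[-17,17]$. Every variable now has exactly one equation, of the form
$$z=a+\sum_\nu\chi_\nu(z_\nu). \tag{8}$$
There are $O(m)$ terms, each $\chi_\nu$ is $O(1)$-Lipschitz, and $|a|+\sum_\nu\sup|\chi_\nu|\le B$ for some $B=O(m)$. Put $H=2B+2$.

### C.2 Game Setting

The informed player has types $0,1,2,3,4$ with a uniform prior. For a public posterior $b$, call $r_w=b_w/b_0$ the value of *wire* $w\in\{1,2,3,4\}$. There is no discounting, and unspecified payoffs are $0$.

**Layout.** There is a *segment* of states for each depth $t$, input wire $w\in\{1,2,3\}$, and sign $\sigma$ recording which child it represents. Play starts in a segment of depth $0$. Let $w^-,w^+$ be the other two wires in $\{1,2,3\}$.

A segment has one *block* for each of the following variables that exist at its depth, in this order:

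1. $f$, then $z_1^-$ and $z_1^+$;
2. the variables $e_1,\dots,e_{t+1}$ for each child;
3. all $d_i$ and all $g_C$;
4. $z_{t+1},\dots,z_2$.

The block of $z_1^\sigma$ uses wire $w^\sigma$. Every other block uses wire $4$ and is immediately followed by a *fork* for its variable. After all blocks comes a fork for $z_1$, if $t\ge1$. Chance then picks a child $\sigma$ uniformly and enters segment $(t+1,w^\sigma,\sigma)$. At depth $k$, the game ends instead.

This layout has two properties.

- Each variable on the right of a block's equation has its fork later in the same segment or in a child segment, along a unique path.
- No block uses a variable's wire between that variable's block and its fork.

Let $J\ge2$ be a polynomial bound on the number of blocks and forks in a play. Number the blocks $j=1,2,\dots$ along the play. The state determines this number and, at a fork, the number of its variable's block. Put
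$$1/\kappa=\lceil cJ^2H^2/\delta\rceil,\quad \epsilon=\kappa^3,\quad c_j=1-4H\kappa j,\quad \tau_j=(J-j+1)\kappa,$$
where $c$ is a large constant. For block $j$ on wire $w$, define
$$X(\lambda)=\big(c_j\mathbf 1\{\lambda=0\}-\mathbf 1\{\lambda=w\}\big)/\kappa.$$

**Blocks.** First the informed player exits or continues. Exiting ends the game, paying $\tau_j$ to type $w$ and $-1$ to any other type.

After a continuation, the block's own uninformed *tester* stops or passes. Stopping ends the game, paying $1$ to type $w$ and $5X(\lambda)$ to the tester. Passing pays the tester the constant $a$ of (8), and play goes on.

**Forks.** With probability $1-1/J$, play goes on. Otherwise the fork's own uninformed *reporter* announces $x\in\kappa\mathbb Z\cap[-H-1,H+1]$, and the game ends. The reporter earns
$$2xX(\lambda)-x^2\mathbf 1\{\lambda=0\},$$
where $X$ belongs to the block of the reported variable.

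A tester whose equation contains a term $\chi_\nu$ of that variable earns $\chi_\nu(x)/P_\nu$. Here $P_\nu\ge1/(8J)$ is the product of the chance probabilities on the path from that tester to this reporter.

The game has polynomial size and polynomially bounded payoffs. Pad ended plays with an absorbing state. An affine rescaling then puts payoffs in $[0,1]$ and keeps $\epsilon$ inverse-polynomial. We analyze the unscaled game.

### C.3 Every Equilibrium Solves the Equations

Fix an on-path $\epsilon$-equilibrium. We repeatedly use the following observation. If an action has probability $p$, and some continuation strategy pays $\Delta$ more than that action followed by equilibrium play, then $p\Delta\le\epsilon$.

At an occurrence of block $j$ on wire $w$, let $p$ be type $w$'s exit probability and $q$ the tester's stop probability. Assign the block's variable the value
$$z=(c_j-r_w)/\kappa,$$
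evaluated when the tester moves.

**Forward induction.** We show that every occurrence of block $j$ is reached with positive probability, and that on entry all wires lie in
$$[c_j+2H\kappa,\ 1+2j\epsilon]. \tag{9}$$
This holds for $j=1$.

Never exiting guarantees $0$, so types other than $w$ exit with probability at most $\epsilon$. The block therefore multiplies each other wire by a factor in $[1-\epsilon,(1-\epsilon)^{-1}]$. It multiplies $r_w$ by a factor in $[1-p,(1-p)/(1-\epsilon)]$.

All wires stay below $2$, so $5b_0\ge1/2$. Stopping pays the tester $5b_0z$ in expectation. Each reporter is reached with probability at most $P_\nu$, so passing pays an amount in $[-B,B]$, whatever happens later. Hence
$$z\ge H\Rightarrow q\ge1-\epsilon,\qquad z\le-H\Rightarrow q\le\epsilon. \tag{10}$$

If $p\le\kappa$, then (9) gives $r_w\ge c_j+H\kappa$ at the tester. Thus
$$p\le\kappa\Rightarrow z\le-H. \tag{11}$$

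Type $w$ earns at least $q$ by never exiting. If $q>(J+1)\kappa$, this exceeds $\tau_j$ by more than $\kappa$, so $p\le\kappa^2$. Then (11) and (10) give $q\le\epsilon$, a contradiction.

So $q\le(J+1)\kappa$, and $z<H$ by (10). Consequently $r_w>c_j-H\kappa$. Since $c_{j+1}+2H\kappa=c_j-2H\kappa$, condition (9) holds at the next block.

All wires are $1\pm O(JH\kappa)$ before and after the block. It follows that $p=O(JH\kappa)\le1/2$.

**Backward induction.** We show that $q\ge\kappa/2$, and that type $w$'s value on entering the block is at most $\tau_j+\kappa^2$.

After a pass, type $w$ receives nothing positive before the next block on its wire. By induction, its value after a pass is at most $\tau_j-\kappa+\kappa^2$. This bound also holds if there is no such block.

Continuing has probability at least $1/2$, so it is worth at least $\tau_j-2\epsilon$. Therefore
$$q+\tau_j-\kappa+\kappa^2\ge\tau_j-2\epsilon,$$
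which gives $q\ge\kappa/2$.

By (10) and (11), $z>-H$ and $p>\kappa$. So continuing is worth at most $\tau_j+\epsilon/\kappa=\tau_j+\kappa^2$, which completes the induction.

**Accuracy.** Each tester uses both actions with probability at least $\kappa/2$. Their payoffs thus differ by at most $2\kappa^2$. Stopping pays
$$5b_0z=z\pm O(JH^2\kappa).$$

At the reporter of a variable $z$ from block $j$, put $z'=(c_j-r_w)/\kappa$, using the current posterior. No intervening block uses wire $w$, so $|z'-z|=O(J\epsilon/\kappa)=O(\kappa)$.

Reporting $x$ has expected payoff $b_0(z'^2-(x-z')^2)$. Hence $\mathbb E(x-z')^2\le\kappa^2+10\epsilon$, and $\mathbb E|x-z|=O(\kappa)$.

Each block ends the game with probability $O(JH\kappa)$. After a pass, the reporter for term $\nu$ is therefore reached with probability $P_\nu(1-O(J^2H\kappa))$. So passing pays
$$a+\sum_\nu\chi_\nu(z_\nu)\pm O(J^2H^2\kappa).$$
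For large $c$, every equation (8) holds within $\delta$, at every node of the binary tree.

**Conclusion.** By Lemma C.1, the reporter of the root's output announces the correct sign with probability $1-O(\kappa)$. This proves part 1 of Theorem 5.1.

Now consider the $2^k$ histories that enter a segment of depth $k$. After the history with signs $\sigma_1,\dots,\sigma_k$, the reporter of $z_i$ announces sign $\sigma_i$ with probability above $1/2$. Any two of these histories thus differ in their state or in their continuation strategies. They need distinct automaton nodes, which proves part 2. ∎

## Appendix D: Backward Induction with a Public Coin

We prove Theorem 5.2. Allow each pointer of a record to be a lottery. Require the first condition of (1) for every record in its support, and let $v_j$ be its expected output. Appendix A applies unchanged with coin outcomes included in the public history, because they carry no information about types.

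Take a grid of mesh at most $\delta/2$ in $[0,1]^K$. Working backward, we build one record per module and grid point. Extend the outputs of each child $\mu_j$ by multilinear interpolation to a function $\bar v_j$. For each grid point $b$, find $x$ with
$$\big\|x-F\big(b,x,(\bar v_j(T_j(b,x)))_j\big)\big\|\le\delta/2. \tag{12}$$
This is an approximate fixed-point problem for a self-map of a cube with polynomial Lipschitz constant. It is in PPAD, for instance by the case $L=1$ of Theorem 4.5.

Let pointer $j$ select a corner of the grid cell containing $T_j(b,x)$, with the interpolation weights, and take $G$ as the output. Evaluating $T_j$ and $G$ to sufficiently small inverse-polynomial error keeps all numbers rational of polynomial length and preserves (1).

For fixed $K$, there are polynomially many modules and grid points, whatever the number of players. Closure under Turing reductions gives the first statement.

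In a turn-based game, the map in (12) depends only on the mover's coordinates of $x$. It suffices to solve for those and copy the others from $F$.

- If the mover is uninformed, the policy ratio in (2) equals $1$. Then neither $T_j$ nor the mover's coordinates of $F$ depend on $x$, and one evaluation solves (12).
- If the mover is informed and has boundedly many actions, the problem has bounded dimension. Brouwer's theorem gives a fixed point, so exhaustive search on an inverse-polynomial grid solves (12).

In both cases each record, and hence the whole automaton, is computed in polynomial time. ∎
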